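\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\more}{\trianglerighteq}

\title[Comparison theorems for multivariate Bessel processes]{Comparison theorems for the fluctuations of multivariate Bessel processes with different starting points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the fluctuations of a multivariate Bessel process on a Weyl chamber $C$ depend on its starting point. We call $x$ larger than $x'$ if $x-x'\in C$; for Dyson Brownian motions this compares all initial gaps. For each reduced root system with multiplicity $k>0$, we prove that the covariance matrices of all finite-dimensional distributions increase with the starting point if and only if $k\ge1$, which means $\beta\ge2$ in the Dyson case. At a single time, and for all $k>0$, the start in the origin has the smallest covariance matrix. In particular, no linear combination of the ordered eigenvalues of a GOE matrix loses variance when a deterministic symmetric matrix is added. In the freezing regime, for two ordered starting points in the interior of $C$, the Gaussian limit process for the larger point is distributed as that for the smaller one plus an independent Gaussian process.
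\end{abstract}

\maketitle

\section{Introduction}

Multivariate Bessel processes are diffusions on Weyl chambers which model repelling particles on the line. We begin with the notation. Let $R\subset\mathbb R^N$ be a reduced root system, normalized by $\|\alpha\|=1$, with reflections $\sigma_\alpha$, reflection group $\mathcal W$, and positive roots $R_+$. The closed Weyl chamber is
$$C:=\{x\in\mathbb R^N:\ \la\alpha,x\ra\ge0\ \text{ for all }\alpha\in R_+\},$$
and $C^\circ$ is its interior. A multiplicity is a $\mathcal W$-invariant function $k:R\to\,]0,\infty[$; conditions like $k\ge1$ refer to all of its values. We put
$$w_k(x):=\prod_{\alpha\in R_+}|\la\alpha,x\ra|^{2k(\alpha)},\qquad
H(x):=\sum_{\alpha\in R_+}\frac{k(\alpha)\,\alpha}{\la\alpha,x\ra},\qquad
\gamma:=\sum_{\alpha\in R_+}k(\alpha).$$
The Bessel process $(X_t^x)_{t\ge0}=(X^x_{t,k})_{t\ge0}$ with start in $x\in C$ is the unique strong solution in $C$ of
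\begin{equation}\label{SDE}
dX_t=dB_t+H(X_t)\,dt,\qquad X_0=x,
\end{equation}
where $B$ is a Brownian motion on $\mathbb R^N$. For $k\ge1/2$ and $x\in C^\circ$ it a.s.~stays in $C^\circ$; see \cite{CGY, De}. By \cite{RV}, $X_t^x$ has the density
\begin{equation}\label{density}
\frac{c_k}{t^{\gamma+N/2}}\,e^{-(\|x\|^2+\|y\|^2)/(2t)}\,J_k\Bigl(\frac{x}{\sqrt t},\frac{y}{\sqrt t}\Bigr)\,w_k(y)\qquad(y\in C)
\end{equation}
with the Bessel function $J_k$ of $R$. For the root system $A_{N-1}$ we have $C=\{x_1\ge\ldots\ge x_N\}$, and $X$ is the Dyson Brownian motion with $\beta=2k$. Here $x-x'\in C$ says that
$$x_i-x_{i+1}\ge x_i'-x_{i+1}'\qquad(i=1,\ldots,N-1).$$
For $B_N$ the inequality $x_N\ge x_N'$ has to be added.

Voit and Woerner \cite{VW} proved that, in the freezing regime $k\to\infty$, the fluctuations around the deterministic limit converge to a Gaussian process $W^x$ which depends on the rescaled starting point $x\in C^\circ$. They computed $\Cov(W^x_t)$ on one ray of starting points. For $A_{N-1}$ this is the ray $x=cz$, where $z$ consists of the zeros of the Hermite polynomial $H_N$, and the eigenvalues found there can be written as
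\begin{equation}\label{lambda}
\lambda_j(t,c)=\int_0^t\Bigl(\frac{2s+c^2}{2t+c^2}\Bigr)^{j-1}ds\qquad(j=1,\ldots,N).
\end{equation}
All of them are nondecreasing in $c$. We ask whether this is an instance of a general principle: \emph{if the initial gaps are enlarged, does every linear functional of the path fluctuate more, and at which temperatures is this true?}

For random vectors $Y,Y'$ with all exponential moments, or for their laws, we write $Y\more Y'$ if
\begin{equation}\label{order}
\mathbb E\,e^{\la v,Y-\mathbb EY\ra}\ge\mathbb E\,e^{\la v,Y'-\mathbb EY'\ra}\qquad\text{for all }v.
\end{equation}
This relation is preserved by linear maps. Expansion at $v=0$ shows that it implies $\Cov(Y)\ge\Cov(Y')$, i.e., that the difference is positive semidefinite. We shall prove that for $k\ge1$ and arbitrary times,
\begin{equation}\label{main}
(X^x_{t_1},\ldots,X^x_{t_n})\more(X^{x'}_{t_1},\ldots,X^{x'}_{t_n})\qquad\text{whenever}\quad x,\ x',\ x-x'\in C.
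\end{equation}
The threshold is exact for each root system: if one value of $k$ is smaller than $1$, then already the covariance inequality for two times fails. On the other hand, for all $k>0$,
\begin{equation}\label{main0}
X_t^x\more X_t^0\qquad(x\in C,\ t>0).
\end{equation}
Thus the classical Gaussian ensembles have the most rigid spectra, in the sense of (\ref{order}), among all their additive deformations.

Two kinds of earlier comparison results are close to ours. First, in type A the gaps themselves increase with the initial gaps under suitable couplings; see Tsai \cite{T}, Mangoubi and Vishnoi \cite{MV}, and, for non-intersecting Brownian bridges, Aggarwal and Huang \cite{AH}. Lemma \ref{cone}(1) below is the infinitesimal form of this fact for general root systems. Such couplings order the sizes of the gaps, but they do not order centered quantities. Second, Wu \cite{Wu} used that Dyson Brownian motions with $\beta\ge2$ are log-concave perturbations of Wiener measure, and bounded their fluctuations from above by those of independent Brownian motions via Caffarelli's contraction theorem. That comparison corresponds to infinitely large gaps of $x$, and it relies on one of the two laws being Gaussian. In (\ref{main}) and (\ref{main0}) neither law is Gaussian, and we also obtain optimal lower bounds. In the freezing regime, the covariances for the start in $0$ are known in great detail \cite{DE, AV, GK}, but we are not aware of an earlier comparison between general starting points.

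Our proofs combine two known tools, namely the heat flow transport of Kim and Milman \cite{KM} and the covariance representation of Helffer and Sj\"ostrand \cite{HS}. A contraction between two measures does not order their covariance matrices by itself. The point will be that our contraction also shrinks every gap, so that both negative terms in the variational form of the Helffer--Sj\"ostrand formula move in the same direction.

Section 2 contains the underlying finite-dimensional inequality. We derive (\ref{main}) in Section 3. In Section 4 we prove (\ref{main0}) and the necessity of $k\ge1$. Section 5 treats the freezing regime, and Section 6 gives explicit consequences for $A_{N-1}$.

\section{A comparison theorem on products of Weyl chambers}

Let $m\in\mathbb N$, $K:=C^m\subset(\mathbb R^N)^m$, and $\Omega:=(C^\circ)^m$. Notice that $\Omega+K\subset\Omega$. On $\Omega$ we consider potentials
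\begin{equation}\label{U}
U(y)=\frac12\sum_{i,j=1}^mQ_{ij}\la y_i,y_j\ra-\la b,y\ra+\sum_{j=1}^m\sum_{\alpha\in R_+}u_{j,\alpha}(\la\alpha,y_j\ra)
\end{equation}
with
$$u_{j,\alpha}(r):=p_j(\alpha)\,r^{-2}-q_j(\alpha)\ln r.$$
Here $Q$ is symmetric and positive definite with $Q_{ij}\le0$ for $i\ne j$, the vector $b$ is arbitrary, and $p_j,q_j:R\to[0,\infty[$ are $\mathcal W$-invariant. We have $u_{j,\alpha}''\ge0\ge u_{j,\alpha}'''$. In particular, the Hessian $U''$ is bounded below by the smallest eigenvalue $c>0$ of $Q$.

\begin{theorem}\label{comparison}
Let $U$ be as in (\ref{U}). Let $\Phi\in C^\infty(\Omega)$ be convex with $\nabla\Phi(y)\in K$ for all $y\in\Omega$ and $M:=\sup\|\nabla\Phi\|<\infty$. Let $\mu$ and $\nu$ be the probability measures on $\Omega$ with densities proportional to $e^{-U}$ and $e^{\Phi-U}$ respectively. Then $\nu\more\mu$.
\end{theorem}

For linear $\Phi$ this is a sign condition on third cumulants, and thus a matrix-valued relative of the GHS inequality \cite{GHS}.

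We start with two reductions. The Hessians at $v$ of the logarithmic Laplace transforms of $\mu$ and $\nu$ are the covariance matrices of the same measures with $b+v$ in place of $b$. As $b$ is arbitrary, Taylor's formula shows that it suffices to prove
\begin{equation}\label{covgoal}
\Cov(\nu)\ge\Cov(\mu).
\end{equation}
Moreover, replacing $p_j$ by $p_j+\varepsilon$ and using dominated convergence for $\varepsilon\downarrow0$, we may and will assume in this section that all $p_j(\alpha)$ are positive.

The root system enters through the following two properties.

\begin{lemma}\label{cone}
For $y\in\Omega$,
\begin{enumerate}
\item[\rm{(1)}] $e^{-sU''(y)}K\subset K$ for all $s\ge0$;
\item[\rm{(2)}] $U'''(y)[v,v,h]\le0$ for all $v\in(\mathbb R^N)^m$ and $h\in K$. Hence $U''(y+h)\le U''(y)$ for $h\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (2) follows from
$$U'''(y)[v,v,h]=\sum_{j,\alpha}u'''_{j,\alpha}(\la\alpha,y_j\ra)\,\la\alpha,v_j\ra^2\la\alpha,h_j\ra.$$

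The cone $K$ is defined by the inequalities $\la\alpha,h_j\ra\ge0$ for the simple roots $\alpha$. For (1) it is therefore enough to check that the vector field $h\mapsto-U''(y)h$ does not point outwards on any face. So let $h\in K$, and let $\alpha$ be simple with $\la\alpha,h_j\ra=0$. We need that
$$\la\alpha,(U''(y)h)_j\ra=\sum_{i\ne j}Q_{ji}\la\alpha,h_i\ra+\sum_{\eta\in R_+\setminus\{\alpha\}}u''_{j,\eta}(\la\eta,y_j\ra)\la\eta,h_j\ra\la\alpha,\eta\ra$$
is nonpositive. This is clear for the first sum. The reflection $\sigma_\alpha$ permutes $R_+\setminus\{\alpha\}$. It leaves $u_{j,\eta}$ and $\la\eta,h_j\ra$ unchanged and changes the sign of $\la\alpha,\eta\ra$. Hence the second sum equals
$$\sum_{\eta\in R_+\setminus\{\alpha\}:\ \la\alpha,\eta\ra>0}\la\alpha,\eta\ra\la\eta,h_j\ra\Bigl(u''_{j,\eta}(\la\eta,y_j\ra)-u''_{j,\eta}(\la\sigma_\alpha\eta,y_j\ra)\Bigr).$$
In each term, $0<\la\sigma_\alpha\eta,y_j\ra=\la\eta,y_j\ra-2\la\alpha,\eta\ra\la\alpha,y_j\ra<\la\eta,y_j\ra$. As $u''_{j,\eta}$ is nonincreasing, (1) follows.
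\end{proof}

We next introduce the auxiliary diffusion
\begin{equation}\label{Langevin}
dY_s=\sqrt2\,dB_s-\nabla U(Y_s)\,ds,\qquad Y_0=y\in\Omega,
\end{equation}
with generator $L=\Delta-\la\nabla U,\nabla\ra$ and $\mu$-symmetric semigroup $(P_s)_{s\ge0}$. As $p_j>0$, the set of all $y$ with $\|y\|>n$ or $\operatorname{dist}(y,\partial\Omega)<1/n$ has $\mu$-measure $o(n^{-2})$. Cutting off inside this set, we get functions $\chi_n\in C_c^\infty(\Omega)$ with
\begin{equation}\label{cutoff}
0\le\chi_n\le1,\qquad\chi_n\to1,\qquad\int\|\nabla\chi_n\|^2\,d\mu\to0.
\end{equation}
Thus the constant $1$ belongs to the domain of the Dirichlet form of the minimal solution of (\ref{Langevin}) and has energy $0$. Hence $P_s1=1$, i.e., for each $y\in\Omega$ the solution $Y_s(y)$ a.s.~stays in $\Omega$ forever.

\begin{lemma}\label{flow}
Almost surely, $Y_s(y)$ exists for all $s\ge0$ and $y\in\Omega$ simultaneously, is smooth in $y$, and has the following properties.
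\begin{enumerate}
\item[\rm{(1)}] $\|DY_s\|\le e^{-cs}$, and both $DY_s$ and $(DY_s)^T$ map $K$ into $K$.
\item[\rm{(2)}] $\la h,D^2Y_s[v,v]\ra\ge0$ for all $v$ and all $h\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed Brownian path, (\ref{Langevin}) is an ODE for $Y_s-\sqrt2B_s$. The set of $y$ for which the solution exists on $[0,s]$ is thus open, and the solution is smooth in $y$ there. Define $\Pi(s,\tau)$ for $s\ge\tau$ by
$$\partial_s\Pi(s,\tau)=-U''(Y_s)\Pi(s,\tau),\qquad\Pi(\tau,\tau)=I.$$
This matrix is a limit of products of symmetric matrices $e^{-\varepsilon U''(Y_r)}$. By Lemma \ref{cone}(1), $\Pi(s,\tau)$ and its transpose preserve $K$, and $\|\Pi(s,\tau)\|\le e^{-c(s-\tau)}$. Differentiation of the ODE gives $DY_s=\Pi(s,0)$ and
\begin{equation}\label{second}
\la h,D^2Y_s[v,v']\ra=-\int_0^sU'''(Y_\tau)\bigl[\Pi(\tau,0)v,\,\Pi(\tau,0)v',\,\Pi(s,\tau)^Th\bigr]\,d\tau.
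\end{equation}
With Lemma \ref{cone}(2), this proves (1) and (2) wherever the solution exists.

Almost surely, the solution is global for all $y_0$ in a countable dense subset of $\Omega$. Given $y\in\Omega$, take such a $y_0$ close to $y/2$, so that $h:=y-y_0\in K$. Consider the $r\in[0,1]$ for which all solutions with start in $y_0+r'h$, $0\le r'\le r$, exist on $[0,s]$. By (1), these solutions stay in the compact subset
$$\{Y_\tau(y_0):\tau\le s\}+\{g\in K:\|g\|\le\|h\|\}$$
of $\Omega$. So these $r$ form an open and closed subset of $[0,1]$, which then contains $1$.
\end{proof}

The construction in the next lemma is that of Kim and Milman \cite{KM}. They also use a sign condition on $U'''$, in order to propagate log-concavity. Here log-convexity is propagated instead, and the contraction runs in the opposite direction.

\begin{lemma}\label{transport}
There is a $1$-Lipschitz map $T:K\to K$ which maps $\nu$ to $\mu$ and satisfies
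\begin{equation}\label{shrink}
y-T(y)\in K\quad\text{and}\quad\|y-T(y)\|\le M/c\qquad(y\in K).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\int e^\Phi d\mu=1$. Put $g_s(y):=\mathbb E\,e^{\Phi(Y_s(y))}$ and $\Phi_s:=\ln g_s$. Then $\int g_s\,d\mu=1$. By Lemma \ref{flow}, the random function $\Phi\circ Y_s$ is convex, and its gradient lies in $K$ and has norm at most $Me^{-cs}$. Hence $g_s$ is finite everywhere, $\Phi_s$ is convex by H\"older's inequality, and
\begin{equation}\label{gradPhi}
\nabla\Phi_s\in K,\qquad\|\nabla\Phi_s\|\le Me^{-cs},
\end{equation}
because $\nabla\Phi_s$ is a weighted average of the random gradients. Moreover, $\partial_sg_s=Lg_s$, and $g$ is smooth on $[0,\infty[\times\Omega$ by interior parabolic regularity. The Lebesgue densities $\rho_s$ of $g_s\mu$ therefore satisfy
\begin{equation}\label{continuity}
\partial_s\rho_s=\operatorname{div}(\rho_s\nabla\Phi_s).
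\end{equation}

Fix $s>0$ and $y\in\Omega$, and solve $\dot z(\tau)=-\nabla\Phi_\tau(z(\tau))$ backwards from $z(s)=y$. By (\ref{gradPhi}), $z(\tau)-y$ lies in $K$ and has norm at most $M/c$. So the solution exists in $\Omega$ on $[0,s]$, and we put $S_s(y):=z(0)$. As the $\Phi_\tau$ are convex, the distance of two solutions is nonincreasing in $\tau$. Thus
$$\|S_s(y)-S_s(y')\|\ge\|y-y'\|.$$
Eq.~(\ref{continuity}) and Liouville's formula give $\rho_0(S_s(y))\det DS_s(y)=\rho_s(y)$. In particular $\nu(S_s(\Omega))=1$, and $S_s(\Omega)$ is dense in $K$. Consequently, $S_s^{-1}$ extends to a $1$-Lipschitz map $T_s:K\to K$ which satisfies (\ref{shrink}) and maps $\nu$ to $g_s\mu$.

By (\ref{gradPhi}) and dominated convergence,
$$1/g_s(y)=\int e^{\Phi_s(y')-\Phi_s(y)}\,d\mu(y')\to1\qquad(s\to\infty).$$
Hence $g_s\mu\to\mu$ in total variation. By the Arzel\`a--Ascoli theorem, $T_s$ converges locally uniformly along some sequence $s\to\infty$, and the limit has all required properties.
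\end{proof}

The last ingredient is the variational form of the Helffer--Sj\"ostrand formula \cite{HS}. We include a proof because of the singular boundary. Fix a vector $v$. For $V\in\{U,U-\Phi\}$ let $\pi\in\{\mu,\nu\}$ be the associated measure. For Lipschitz vector fields $\xi$ with compact support in $\Omega$ put
$$F_V(\xi):=\int\Bigl(2\la v,\xi\ra-\|D\xi\|_{HS}^2-V''[\xi,\xi]\Bigr)\,d\pi,$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{variational}
In both cases $F_V(\xi)\le\la v,\Cov(\pi)v\ra$. Moreover, $\la v,\Cov(\mu)v\ra$ is the supremum of $F_U(\xi)$ over all smooth $\xi$ with compact support in $\Omega$.
\end{lemma}

\begin{proof}
Let $f(y):=\la v,y\ra-\int\la v,\cdot\ra\,d\pi$ and $\delta\xi:=\la\nabla V,\xi\ra-\operatorname{div}\xi$. For smooth $\xi$ with compact support, integration by parts yields
$$\int f\,\delta\xi\,d\pi=\int\la v,\xi\ra\,d\pi,\qquad\int(\delta\xi)^2d\pi=\int\Bigl(\operatorname{tr}\bigl((D\xi)^2\bigr)+V''[\xi,\xi]\Bigr)d\pi.$$
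The inequality now follows from $\int(f-\delta\xi)^2d\pi\ge0$ and $\operatorname{tr}((D\xi)^2)\le\|D\xi\|^2_{HS}$. It extends to Lipschitz fields by mollification. Convexity of $V$ is not needed here.

Now let $V=U$. By Lemma \ref{flow}(1), $P_sf$ has Lipschitz constant at most $\|v\|e^{-cs}$, and its $\mu$-mean is $0$. Thus $\psi:=\int_0^\infty P_sf\,ds$ is Lipschitz. It solves $-L\psi=f$ weakly and is therefore smooth. The bounded field $\xi:=\nabla\psi$ satisfies
$$\delta\xi=f\qquad\text{and}\qquad-L\xi+U''\xi=v.$$
We test the first equation with $\chi_nf$ and obtain from (\ref{cutoff}) that $\int f^2d\mu=\int\la v,\xi\ra\,d\mu$. Testing the second one with $\chi_n^2\xi$ gives
$$F_U(\chi_n\xi)=\int\Bigl((2\chi_n-\chi_n^2)\la v,\xi\ra-\|\nabla\chi_n\|^2\|\xi\|^2\Bigr)d\mu.$$
Again by (\ref{cutoff}), this tends to $\int f^2d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
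Let $\xi$ be smooth with compact support in $\Omega$, extended by $0$, and put $\zeta:=\xi\circ T$. This field is Lipschitz. By (\ref{shrink}), it vanishes outside the compact subset $\operatorname{supp}\xi+\{h\in K:\|h\|\le M/c\}$ of $\Omega$. As $T$ is $1$-Lipschitz,
$$\|D\zeta(y)\|_{HS}\le\|D\xi(T(y))\|_{HS}\qquad\text{for almost all }y.$$
If $\zeta(y)\ne0$, then $T(y)\in\Omega$. In this case the convexity of $\Phi$, (\ref{shrink}), and Lemma \ref{cone}(2) imply
$$(U-\Phi)''(y)\le U''(y)\le U''(T(y)).$$
Since $T$ maps $\nu$ to $\mu$, we conclude with Lemma \ref{variational} that
$$\la v,\Cov(\nu)v\ra\ge F_{U-\Phi}(\zeta)\ge F_U(\xi).$$
Taking the supremum over $\xi$ proves (\ref{covgoal}).
\end{proof}

\section{Multiplicities $k\ge1$}

We now apply Theorem \ref{comparison} to time discretizations of Bessel processes. Put $\omega:=w_k^{1/2}$. We use the classical identity
$$\sum_{\alpha,\eta\in R_+,\ \alpha\ne\eta}\frac{k(\alpha)k(\eta)\la\alpha,\eta\ra}{\la\alpha,y\ra\la\eta,y\ra}=0.$$
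It holds because the product of the left-hand side with $\prod_{\alpha\in R_+}\la\alpha,y\ra$ is an alternating polynomial of degree less than $|R_+|$. It implies that
\begin{equation}\label{Calogero}
V_k(y):=\frac{\Delta\omega(y)}{2\omega(y)}=\frac12\sum_{\alpha\in R_+}\frac{k(\alpha)(k(\alpha)-1)}{\la\alpha,y\ra^2}.
\end{equation}
Let $k\ge1$ and $x\in C^\circ$. As $H=\nabla\ln\omega$ and $X^x$ stays in $C^\circ$, Girsanov's theorem and It\^o's formula, localized in $C^\circ$, show that the law of $(X^x_s)_{s\le t}$ has the density
\begin{equation}\label{Girsanov}
\mathbf 1_{\{B_s\in C^\circ\text{ for all }s\le t\}}\ \frac{\omega(B_t)}{\omega(x)}\ \exp\Bigl(-\int_0^tV_k(B_s)\,ds\Bigr)
\end{equation}
with respect to the law of a Brownian motion $B$ with start in $x$.

We also note that for all $k>0$, $H$ is the gradient of a concave function. Solutions of (\ref{SDE}) with the same Brownian motion thus satisfy
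\begin{equation}\label{contract}
\|X_t^x-X_t^y\|\le\|x-y\|\qquad(x,y\in C,\ t\ge0).
\end{equation}

\begin{theorem}\label{monotone}
Let $k\ge1$, and let $x,x'\in C$ with $x-x'\in C$. Then, for all $0<t_1<\ldots<t_n$,
$$(X^x_{t_1},\ldots,X^x_{t_n})\more(X^{x'}_{t_1},\ldots,X^{x'}_{t_n}).$$
In particular, for all $v_1,\ldots,v_n\in\mathbb R^N$,
$$\Var\Bigl(\sum_{i=1}^n\la v_i,X_{t_i}^x\ra\Bigr)\ge\Var\Bigl(\sum_{i=1}^n\la v_i,X_{t_i}^{x'}\ra\Bigr).$$
\end{theorem}

\begin{proof}
By (\ref{contract}) we may add the same small vector from $C^\circ$ to both points. So we assume $x,x'\in C^\circ$. Let $0=s_0<\ldots<s_m=t:=t_n$ be a partition which contains all $t_i$, and put $\delta_j:=s_j-s_{j-1}$. Let $\mu_x$ be the probability measure on $(C^\circ)^m$ with density proportional to
$$\omega(y_m)\exp\Bigl(-\sum_{j=1}^m\Bigl(\frac{\|y_j-y_{j-1}\|^2}{2\delta_j}+\delta_jV_k(y_j)\Bigr)\Bigr),\qquad y_0:=x.$$
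Its potential has the form (\ref{U}) up to a constant, where $q_m=k$, $q_j=0$ for $j<m$, and
$$p_j=\delta_j\,k(k-1)/2\ge0.$$
Furthermore, $d\mu_x/d\mu_{x'}$ is proportional to $e^\Phi$ with $\Phi(y):=\la x-x',y_1\ra/\delta_1$. This linear function has its gradient in $C^m$. Hence $\mu_x\more\mu_{x'}$ by Theorem \ref{comparison}, and the same relation holds for the marginals at the times $t_1,\ldots,t_n$.

Up to normalization, $\mu_x$ is the law of $(B_{s_1},\ldots,B_{s_m})$ with $B_0=x$ under the weight
$$\omega(B_t)\prod_{j=1}^m\mathbf 1_{C^\circ}(B_{s_j})\,e^{-\delta_jV_k(B_{s_j})}\le\omega(B_t).$$
On $[0,t]$, almost every Brownian path either stays in $C^\circ$ or leaves $C$. When the mesh tends to $0$, the weights thus converge a.s.~to $\omega(x)$ times (\ref{Girsanov}). By dominated convergence, the means and Laplace transforms of the marginals converge to those of $(X^x_{t_1},\ldots,X^x_{t_n})$. The same holds for $x'$, and (\ref{order}) passes to the limit.
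\end{proof}

\begin{remark}
The processes with an additional drift $-\lambda X_t$ in Section 6 of \cite{VW} arise from $X$ by a deterministic time change and a deterministic factor. Theorem \ref{monotone} therefore holds for them as well.
\end{remark}

\section{Arbitrary multiplicities}

If some value of $k$ is less than $1$, then (\ref{Calogero}) contains terms with the wrong sign. At a single time, however, we can still compare with the origin. We need the positivity theorem of R\"osler \cite{R}: for $k\ge0$ and $x\in\mathbb R^N$, the $\mathcal W$-invariant function $J_k(x,\cdot)$ is the Laplace transform of a compactly supported probability measure on $\mathbb R^N$.

\begin{theorem}\label{origin}
For all $k>0$, $x\in C$, and $t>0$ we have $X_t^x\more X_t^0$. In particular, $\Cov(X_t^x)\ge\Cov(X_t^0)$.
\end{theorem}

\begin{proof}
By (\ref{density}), the law of $X^0_t$ belongs to the potential (\ref{U}) with $m=1$, $Q=1/t$, $b=0$, $p_1=0$, and $q_1=2k$. With respect to this law, $X_t^x$ has a density proportional to $e^\Phi$, where $\Phi(y):=\ln J_k(x/\sqrt t,y/\sqrt t)$. By R\"osler's theorem, $\Phi$ is smooth and convex on $\mathbb R^N$ with bounded gradient. For $y\in C^\circ$ and $\alpha\in R_+$, invariance and convexity give
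$$0=\Phi(\sigma_\alpha y)-\Phi(y)\ge-2\la\alpha,y\ra\la\alpha,\nabla\Phi(y)\ra.$$
Thus $\nabla\Phi(y)\in C$, and Theorem \ref{comparison} applies.
\end{proof}

We next show that the assumption of Theorem \ref{monotone} is necessary. The obstruction is already present for the classical Bessel process
\begin{equation}\label{rankone}
dZ_t^r=db_t+\frac{\kappa}{Z_t^r}\,dt,\qquad Z_0^r=r>0,
\end{equation}
with a one-dimensional Brownian motion $b$.

\begin{lemma}\label{expansion}
For fixed $\kappa>0$ and $r\to\infty$,
$$\Var(2Z_1^r-Z_2^r)=2+2\kappa(1-\kappa)\,r^{-4}+O(r^{-5}).$$
\end{lemma}

\begin{proof}
Consider the set of paths on $[0,2]$ which stay in $]-r/2,r/2[$. Both for $b$ and for $Z^r-r$, its complement has a probability which decays faster than any power of $r$. By the Cauchy--Schwarz inequality it may be neglected in all moments below. On this set, the law of $Z^r-r$ has, as in (\ref{Girsanov}), the density
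$$D=\Bigl(1+\frac{b_2}{r}\Bigr)^\kappa\exp\Bigl(\theta\int_0^2\frac{ds}{(r+b_s)^2}\Bigr),\qquad\theta:=\frac{\kappa(1-\kappa)}2,$$
with respect to the law of $b$. Taylor expansion gives
$$D=e^{2\theta/r^2}\Bigl(1+\frac{b_2}{r}\Bigr)^\kappa\Bigl(1-\frac{2\theta}{r^3}\int_0^2b_s\,ds+\frac{3\theta}{r^4}\int_0^2b_s^2\,ds\Bigr)+O(r^{-5}),$$
where the implied constants are bounded by polynomials in $\sup_{s\le2}|b_s|$.

The variable $\ell:=2b_1-b_2$ is $N(0,2)$-distributed. With $a(s):=\min(s,2-s)/2$, the process $b'_s:=b_s-a(s)\ell$ is independent of $\ell$, and $b'_2=b_2$. We also expand $(1+b_2/r)^\kappa$ and use $\int_0^2a(s)^2ds=1/6$. This leads to
$$D=D_0+D_1\ell+\frac{\theta}{2r^4}\,\ell^2+O(r^{-5})$$
with polynomial functionals $D_0,D_1$ of $b'$, where $D_1=O(r^{-3})$. The variable $\ell^2-2$ is orthogonal to $1$ and $\ell$, and $\mathbb E((\ell^2-2)\ell^2)=8$. Hence $\Lambda:=2Z_1^r-Z_2^r-r$ satisfies
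$$\mathbb E\Lambda=O(r^{-3})\qquad\text{and}\qquad\mathbb E(\Lambda^2-2)=4\theta r^{-4}+O(r^{-5}),$$
which proves the lemma.
\end{proof}

\begin{theorem}\label{sharp}
Let $k>0$ be a multiplicity which takes some value smaller than $1$. Then there are $\alpha\in R_+$ and $x,x'\in C^\circ$ with $x-x'\in C$ such that
$$\Var\la\alpha,2X_1^x-X_2^x\ra<\Var\la\alpha,2X_1^{x'}-X_2^{x'}\ra.$$
\end{theorem}

\begin{proof}
Each root is conjugate to a simple one, so $\kappa:=k(\alpha)<1$ for some simple root $\alpha$. By Lemma \ref{expansion} there are $r>r'>0$ with
\begin{equation}\label{wrongway}
\Var(2Z^r_1-Z^r_2)<\Var(2Z^{r'}_1-Z^{r'}_2).
\end{equation}
Choose $h\in C$ with $\la\alpha,h\ra=0$ and $\la\eta,h\ra>0$ for all $\eta\in R_+\setminus\{\alpha\}$. For large $n$ we have $r\alpha+nh\in C^\circ$; let $X^{(n)}$ start in this point. As $\la y-nh,H(y)\ra\le\gamma$ on $C^\circ$, It\^o's formula gives
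$$d\|X^{(n)}_s-nh\|^2\le2\la X^{(n)}_s-nh,dB_s\ra+(N+2\gamma)\,ds.$$
Hence $\sup_{s\le2}\|X_s^{(n)}-nh\|$ is bounded in each $L^p$, $p<\infty$, uniformly in $n$.

The process $\la\alpha,X_s^{(n)}\ra$ satisfies (\ref{rankone}) with $b=\la\alpha,B\ra$ and the additional drift
$$e_s^{(n)}:=\sum_{\eta\in R_+\setminus\{\alpha\}}\frac{k(\eta)\la\alpha,\eta\ra}{\la\eta,X_s^{(n)}\ra}.$$
By the moment bound, $\sup_{s\le2}|e_s^{(n)}|\to0$ in probability. As $z\mapsto\kappa/z$ decreases,
$$|\la\alpha,X_t^{(n)}\ra-Z_t^r|\le\int_0^t|e^{(n)}_s|\,ds.$$
Thus $\la\alpha,X_t^{(n)}\ra\to Z_t^r$ for $t\le2$ in probability and, by uniform integrability, in $L^2$. The same holds with $r'$. In view of (\ref{wrongway}), the points $x:=r\alpha+2nh$ and $x':=r'\alpha+nh$ have all required properties for large $n$.
\end{proof}

For $k\ge1/2$, the monotonicity of variances survives at a single time for directions in $C$.

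\begin{proposition}\label{dominant}
Let $k\ge1/2$, $t>0$, and $v,x,x'\in C$ with $x-x'\in C$. Then $\Var\la v,X_t^x\ra\ge\Var\la v,X_t^{x'}\ra$.
\end{proposition}

\begin{proof}
By (\ref{contract}) we may assume $x,x'\in C^\circ$. As the boundary is not attained, the proofs of Lemmas \ref{cone} and \ref{flow} apply to the flow of (\ref{SDE}), with $U=-\ln\omega$ and $c=0$. In particular, $X_s^x-X_s^{x'}\in C$, and
$$a_s(x):=\nabla_x\mathbb E\la v,X_s^x\ra=\mathbb E\bigl((DX_s^x)^Tv\bigr)\in C.$$
Since $U'''$ is nonpositive on triples of vectors from $C$, (\ref{second}) shows that $\la v,D^2X_s[h,h']\ra\ge0$ for $h,h'\in C$. Integrating with $h'=x-x'$, we get $\la a_s(x)-a_s(x'),h\ra\ge0$ for $h\in C$. The choice $h=a_s(x)+a_s(x')$ yields $\|a_s(x)\|\ge\|a_s(x')\|$ for every ordered pair $x,x'$. Finally, by It\^o's formula,
$$\Var\la v,X_t^x\ra=\int_0^t\mathbb E\|a_{t-s}(X_s^x)\|^2\,ds,$$
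and the claim follows.
\end{proof}

\begin{remark}
For small $k$, Proposition \ref{dominant} cannot hold for all $v\in\mathbb R^N$, so the origin does play a special role in Theorem \ref{origin}.

To see this, take $A_2$, $t=1$, $x=(g,0,0)$, and first $k=0$ in (\ref{density}). Then $X=X_1^x$ is the decreasing rearrangement of $Y:=(g+\xi_1,\max(\xi_2,\xi_3),\min(\xi_2,\xi_3))$ with independent standard normal $\xi_i$. The first and last coordinates of $X$ are $Y_1+(Y_2-Y_1)^+$ and $Y_3-(Y_3-Y_1)^+$. Put $D:=\Cov(X)-\Cov(Y)$. Gaussian tail bounds give, for $g\to\infty$,
$$|D_{11}|\le e^{-g^2/4+o(g^2)},\qquad|D_{33}|\le e^{-g^2/3+o(g^2)}.$$
Under the weight $(Y_2-Y_1)^+$, the variable $Y_2$ concentrates near $g/2$. As $\mathbb E(Y_3\,|\,Y_2=y)\to0$ for $y\to\infty$ while $\mathbb EY_3=-\pi^{-1/2}$, we get
$$D_{13}\sim\pi^{-1/2}\,\mathbb E(Y_2-Y_1)^+=e^{-g^2/4+o(g^2)}.$$
So $D$ is indefinite for large $g$. Now $\Cov(Y)$ does not depend on $g$ and is the limit of $\Cov(X)$. Hence the covariance matrices for suitable starting points $(g,0,0)$ and $(g',0,0)$ are not comparable. This persists for small $k>0$, since $J_k$ is continuous in $k\ge0$ with $J_k(x,y)\le e^{\|x\|\|y\|}$.

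We do not know for which $k<1$ the whole matrix $\Cov(X_t^x)$ at a single time is monotone in $x$.
\end{remark}

\section{The freezing regime}

We fix a multiplicity $k>0$ and let $\beta\to\infty$ in $\beta k$. For $x\in C^\circ$ let $\phi(t,x)$ solve $\dot\phi=H(\phi)$ with $\phi(0,x)=x$. This solution stays in $C^\circ$, because $w_k(\phi)$ increases and $\|\phi\|^2=\|x\|^2+2\gamma t$. The Gaussian process of \cite{VW} is the solution of
\begin{equation}\label{W}
dW_t^x=dB_t+DH(\phi(t,x))\,W_t^x\,dt,\qquad W^x_0=0.
\end{equation}
As $\beta k\ge1$ for large $\beta$, no restriction on $k$ is left in the limit.

\begin{theorem}\label{frozen}
Let $x,x'\in C^\circ$ with $x-x'\in C$. Then there is a centered Gaussian process $(G_t)_{t\ge0}$, independent of $W^{x'}$, such that $(W_t^x)_{t\ge0}$ and $(W_t^{x'}+G_t)_{t\ge0}$ have the same finite-dimensional distributions.
\end{theorem}

\begin{proof}
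The process $W_t^{x,\beta}:=X^{\sqrt\beta x}_{t,\beta k}-\sqrt\beta\,\phi(t,x)$ starts in $0$ and satisfies
$$dW_t^{x,\beta}=dB_t+\sqrt\beta\,\Bigl(H\bigl(\phi(t,x)+W_t^{x,\beta}/\sqrt\beta\bigr)-H(\phi(t,x))\Bigr)dt.$$
The drift has a nonpositive scalar product with $W_t^{x,\beta}$. By It\^o's formula, $\sup_{s\le t}\|W_s^{x,\beta}\|$ is therefore bounded in each $L^p$, $p<\infty$, uniformly in $\beta$. Taylor expansion of $H$ and Gronwall's lemma now give $W_t^{x,\beta}\to W_t^x$ in probability; this is the argument for Theorem 2.2 of \cite{VW}, which does not depend on the root system. By the moment bound, the convergence holds in $L^2$.

Theorem \ref{monotone} thus shows that $\Cov(W^x_s,W^x_t)-\Cov(W^{x'}_s,W^{x'}_t)$ is a positive semidefinite kernel. We take it as the covariance kernel of $G$.
\end{proof}

\section{The root system $A_{N-1}$}

Theorem \ref{frozen} turns the computation of \cite{VW} on one ray into explicit bounds for all interior starting points. Let $N\ge2$, take $k=1$ in (\ref{W}), and put $\Sigma_t(x):=\Cov(W_t^x)$. Let $z_1>\ldots>z_N$ be the zeros of the Hermite polynomial $H_N$ for the weight $e^{-x^2}$. By Lemma 2.6 of \cite{VW}, which rests on \cite{AV}, the matrix $\Sigma_t(cz)$ has the eigenvalues $\lambda_1(t,c)\ge\ldots\ge\lambda_N(t,c)$ from (\ref{lambda}) for $c>0$.

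\begin{corollary}
Let $x\in C^\circ$ and $t>0$. Let $c_-$ and $c_+$ be the minimum and the maximum of the ratios $(x_i-x_{i+1})/(z_i-z_{i+1})$. Then
$$\Sigma_t(c_-z)\le\Sigma_t(x)\le\Sigma_t(c_+z).$$
In particular, the $j$-th largest eigenvalue of $\Sigma_t(x)$ lies in $[\lambda_j(t,c_-),\lambda_j(t,c_+)]$. Its infimum over $x\in C^\circ$ is $t/j$, and its supremum is $t$.
\end{corollary}

\begin{proof}
Both $x-c_-z$ and $c_+z-x$ belong to $C$. So Theorem \ref{frozen} and the min-max principle apply. By (\ref{lambda}), $\lambda_j(t,c)$ is nondecreasing in $c$ with limits $t/j$ and $t$.
\end{proof}

We finally turn to random matrices. Let $G$ be an $N\times N$ matrix from the Gaussian orthogonal, unitary, or symplectic ensemble, with density proportional to $e^{-\operatorname{tr}(G^2)/2}$. Write $\operatorname{ev}(\cdot)$ for the vector of eigenvalues in decreasing order. For a deterministic self-adjoint matrix $A$ over the same field, $\operatorname{ev}(A+G)$ has the law of $X_1^{\operatorname{ev}(A)}$ with $k=1/2$, $1$, and $2$ respectively. Theorem \ref{origin}, Theorem \ref{monotone}, and Proposition \ref{dominant} then give the three parts of the following result.

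\begin{corollary}\label{matrices}
Let $A,A'$ be deterministic and self-adjoint.
\begin{enumerate}
\item[\rm{(1)}] In all three ensembles, $\operatorname{ev}(A+G)\more\operatorname{ev}(G)$.
\item[\rm{(2)}] In the unitary and symplectic case, $\operatorname{ev}(A+G)\more\operatorname{ev}(A'+G)$ if each gap of $\operatorname{ev}(A)$ is at least the corresponding gap of $\operatorname{ev}(A')$.
\item[\rm{(3)}] In the orthogonal case, under the same assumption on the gaps and for each $j$, the sum of the $j$ largest eigenvalues of $A+G$ has at least the variance of the corresponding sum for $A'+G$.
\end{enumerate}
\end{corollary}

\begin{remark}
By part (1), every lower bound for the variance of an eigenvalue or a spacing of $G$ holds with the same constant for all $A+G$, without any assumption on the norm, the rank, or the spectral distribution of $A$. For example, the Tracy--Widom limit theorem (see \cite{RRV}) and Fatou's lemma yield an absolute constant $c_0>0$ with
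$$\min_A\,\Var\bigl(\operatorname{ev}_1(A+G)\bigr)=\Var\bigl(\operatorname{ev}_1(G)\bigr)\ge c_0N^{-1/3}\qquad\text{for all }N.$$
\end{remark}

\begin{thebibliography}{999}

\bibitem[AH]{AH} A. Aggarwal, J. Huang, Strong characterization for the Airy line ensemble. arXiv:2308.11908.

\bibitem[AV]{AV} S. Andraus, M. Voit, Central limit theorems for multivariate Bessel processes in the freezing regime II: The covariance matrices. \textit{J. Approx. Theory} 246 (2019), 65--84.

\bibitem[CGY]{CGY} O. Chybiryakov, L. Gallardo, M. Yor, Dunkl processes and their radial parts relative to a root system. In: P. Graczyk et al. (eds.), Harmonic and stochastic analysis of Dunkl processes. Hermann, Paris 2008.

\bibitem[De]{De} N. Demni, Radial Dunkl processes: Existence, uniqueness and hitting time. \textit{C. R. Math. Acad. Sci. Paris} 347 (2009), 1125--1128.

\bibitem[DE]{DE} I. Dumitriu, A. Edelman, Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics. \textit{Ann. Inst. Henri Poincar\'e (B)} 41 (2005), 1083--1099.

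\bibitem[GK]{GK} V. Gorin, V. Kleptsyn, Universal objects of the infinite beta random matrix theory. arXiv:2009.02006.

\bibitem[GHS]{GHS} R.B. Griffiths, C.A. Hurst, S. Sherman, Concavity of magnetization of an Ising ferromagnet in a positive external field. \textit{J. Math. Phys.} 11 (1970), 790--795.

\bibitem[HS]{HS} B. Helffer, J. Sj\"ostrand, On the correlation for Kac-like models in the convex case. \textit{J. Stat. Phys.} 74 (1994), 349--409.

\bibitem[KM]{KM} Y.-H. Kim, E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow. \textit{Math. Ann.} 354 (2012), 827--862.

\bibitem[MV]{MV} O. Mangoubi, N.K. Vishnoi, Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations. arXiv:2306.16648.

\bibitem[RRV]{RRV} J.A. Ram\'irez, B. Rider, B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion. \textit{J. Amer. Math. Soc.} 24 (2011), 919--944.

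\bibitem[R]{R} M. R\"osler, Positivity of Dunkl's intertwining operator. \textit{Duke Math. J.} 98 (1999), 445--463.

\bibitem[RV]{RV} M. R\"osler, M. Voit, Markov processes related with Dunkl operators. \textit{Adv. Appl. Math.} 21 (1998), 575--643.

\bibitem[T]{T} L.-C. Tsai, Infinite dimensional stochastic differential equations for Dyson's model. \textit{Probab. Theory Rel. Fields} 166 (2016), 801--850.

\bibitem[VW]{VW} M. Voit, J.H.C. Woerner, Functional central limit theorems for multivariate Bessel processes in the freezing regime. arXiv:1901.08390.

\bibitem[Wu]{Wu} X. Wu, Applications of optimal transport to Dyson Brownian motions and beyond. arXiv:2412.17389.

\end{thebibliography}
\end{document}
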